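# Max-Sliced Stein Tests Against Two-Layer Network Alternatives: Optimal Rates in High Dimensions and a Barrier for Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Stein discrepancies were designed to escape the curse of dimensionality of kernel tests. We identify a nonparametric problem on which they provably do so. The target on $\mathbb R^D$ has a Lipschitz score and satisfies a log-Sobolev inequality. The score of the alternative differs from that of the target by a two-layer network of any width and Barron norm at most $B$. With globally optimal slices, the sliced test detects total variation distance $\varepsilon\le\min(1,B)$ from $O(DB^2/\varepsilon^4)$ samples. We prove that this is minimax optimal for every such target when $D$ is large, $B\le\sqrt D$, and $\varepsilon$ is small but at least inverse-polynomial in $D$. For networks with sigmoidal or Matérn profiles and small $\varepsilon$, every test that thresholds a U- or V-statistic of bounded order needs at least $c(1+c\sqrt{B/\varepsilon}/D)^{cD}$ samples. This barrier allows bootstrap calibration and any measurable kernel that depends on the data only through the median bandwidth. The results concern sample size and give no efficient search for slices.

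## 1 Introduction

A goodness-of-fit (GOF) test decides whether samples from an unknown density $q$ came from a model $p$. Tests based on the kernelized Stein discrepancy (KSD) need only the score of $p$ (Liu et al., 2016; Chwialkowski et al., 2016), but they lose power as the dimension $D$ grows. Gong et al. (2021a) proposed to use test functions of a single optimized projection. They proved that their discrepancies vanish only when $q=p$, and they observed large gains in high dimensions.

This leaves three questions. Does slicing remove the curse of dimensionality on a rich nonparametric class? Could another test do better? Could a well-chosen kernel have done the same without optimizing slices?

We answer them for alternatives whose score differs from that of $p$ by a two-layer network of Barron norm at most $B$. Throughout, $p$ has a Lipschitz score and satisfies a log-Sobolev inequality, with constants independent of $D$. The results are the following.

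- **The sliced test needs only $O(DB^2/\varepsilon^4)$ samples** at separation $\varepsilon\le\min(1,B)$, provided its slices are globally optimal (Theorem 1).
- **No test improves this rate, for any of these targets.** This holds for large $D$, $B\le\sqrt D$ and $D^{-O(1)}\le\varepsilon\le c\min(1,B)$ (Theorem 2). For small $B$, minimizing the sliced discrepancy learns $q$ at the same rate, so testing is as hard as learning (Corollary 1).
- **No fixed kernel avoids the curse.** For sigmoidal or Matérn networks and $\varepsilon\le c\min(1,B)$, every kernel test needs $c(1+c\sqrt{B/\varepsilon}/D)^{cD}$ samples (Theorem 3). This follows from a general result on thresholded U-statistics, which assumes no smoothness, positivity or moments of the kernel (Theorem 4).

For example, take sigmoidal networks with $B=1$. At $\varepsilon=(\log D)^{-4}$, slicing needs $D\,\mathrm{polylog}\,D$ samples and kernel tests need $D^{\Omega(\log D)}$. At $\varepsilon=D^{-2}$, slicing needs polynomially many and kernel tests need $e^{\Omega(D)}$.

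## 2 Background

### 2.1 Sliced Stein Discrepancy

Write $s_p=\nabla\log p$. For unit vectors $r,g\in\mathbb R^D$ and a profile $f:\mathbb R\to\mathbb R$, let
$$Z_{r,g,f}(x)=(r\cdot s_p(x))\,f(g\cdot x)+(r\cdot g)\,f'(g\cdot x).$$
We measure profiles in one of two norms, both denoted $\|\cdot\|_*$.

- **Kernel norm.** This is the norm of the reproducing kernel Hilbert space of a stationary kernel on $\mathbb R$, such as the RBF or Matérn-5/2 kernel.
- **Sigmoidal norm.** For $f\in C^2$, this is $\sup|f|+\int|f'|+\int|f''|$.

Given i.i.d. samples $x_1,\dots,x_N\sim q$, define
$$S(q,p)=\sup_{r,g,\|f\|_*\le1}\mathbb E_q[Z_{r,g,f}],\qquad \widehat S(p)=\sup_{r,g,\|f\|_*\le1}\frac1N\sum_{i=1}^N Z_{r,g,f}(x_i).$$
For a kernel norm, $S^2$ is the discrepancy *maxSKSD-rg* of Gong et al. (2021a) with one optimal pair of directions, and $\widehat S^2$ is its V-statistic. The sigmoidal norm gives a non-kernelized version.

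### 2.2 Two-Layer Network Alternatives

The Barron ball $\mathcal B(B)$ consists of the pointwise limits of sequences of vector fields
$$x\mapsto\sum_{j=1}^m r_jf_j(g_j\cdot x),\qquad |r_j|=|g_j|=1,\qquad\sum_{j=1}^m\|f_j\|_*\le B.$$
The width $m$ is unrestricted. Let $\mathcal Q(B)$ be the set of positive $C^1$ densities $q$ with $s_p-s_q\in\mathcal B(B)$.

For instance, adding hidden units with weights $w_j$ to a Gaussian–Bernoulli restricted Boltzmann machine adds $\sum_jw_j\tanh(w_j\cdot x+c_j)$ to its score. This field lies in the sigmoidal ball with $B=\sum_j|w_j|(3+2|w_j|)$.

The Fisher divergence is $F(q,p)=\mathbb E_q|s_p-s_q|^2$. If $p$ has log-Sobolev constant $L$, Pinsker's inequality gives
$$4\,\mathrm{TV}(q,p)^2\le2\,\mathrm{KL}(q\|p)\le L\,F(q,p).\tag{1}$$
We prove the upper bound for separation in $\sqrt F$ and the lower bounds for separation in total variation. By (1), each result holds up to constants for all three of $\mathrm{TV}$, $\sqrt{\mathrm{KL}}$ and $\sqrt F$.

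## 3 Sample Complexity of Sliced Stein Tests

We first describe the ideas. If the score difference is a network of bounded norm, it must correlate with one of its own neurons. A single slice therefore sees it, and searching over slices costs a factor $\sqrt D$ in noise.

To show that nothing better is possible, we add many weak neurons to $p$, one at a time. Each is adapted to the current density so that its first few derivatives have mean zero. The Poincaré inequality then makes it undetectable even when all earlier neurons are known.

Against kernel tests, one oscillating neuron in a random direction suffices. The difficulty is that an arbitrary kernel has no useful moments. We therefore work with the rejection region itself and lower its order by differencing.

Assumptions 1 and 2 are stated in Appendix A. They say that $p$ has an $L$-Lipschitz score and log-Sobolev constant $L$, and that $\|\cdot\|_*$ is one of the norms above. Constants $c,C>0$ may depend on $L$ and on the norm. They never depend on $D$, $N$, $B$ or $\varepsilon$.

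### 3.1 Power of the Sliced Test

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. There are constants $C_\alpha,C'_\alpha$ such that the following holds whenever $0<\varepsilon\le\min(1,B)$ and*
$$N\ge C'_\alpha\,DB^2/\varepsilon^4.$$
*The test that rejects when $\widehat S(p)>C_\alpha\sqrt{D/N}$ has level at most $\alpha$. Its power is at least $1-\alpha$ against every $q\in\mathcal Q(B)$ with $F(q,p)\ge\varepsilon^2$.*

This test maximizes globally over slices on the full sample, and its threshold depends on $L$. The implementation of Gong et al. (2021a) instead uses gradient ascent, sample splitting and the bootstrap.

### 3.2 Minimax Optimality

**Theorem 2 (Lower bound for every target).** *Let Assumptions 1 and 2 hold, and fix $A>0$. There are $c>0$ and $D_0$, depending also on $A$, with the following property. Suppose that*
$$D\ge D_0,\qquad B\le\sqrt D,\qquad D^{-A}\le\varepsilon\le c\min(1,B),\qquad N\le c\,DB^2/\varepsilon^4.$$
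*Then for every test there is $q\in\mathcal Q(B)$ with $\mathrm{TV}(q,p)\ge\varepsilon$ and*
$$\mathbb P_q(\text{reject})\le\mathbb P_p(\text{reject})+1/D.$$

The test in Theorem 2 may know $p$ completely. In this range, exact samples from $p$ or its normalizing constant therefore improve on the sliced Stein test by at most a constant factor.

### 3.3 A Barrier for Kernel Tests

A function of $(x_1,\dots,x_N)$ has *order $\ell$* if it is a sum of real measurable functions of at most $\ell$ samples each. U- and V-statistics with a two-argument kernel have order 2.

**Definition 1 (Kernel test).** Let $\hat\beta$ be the lower median of the pairwise distances between the samples. A *kernel test of order $\ell$* rejects for small values of
$$\hat\pi=\int\mathbf 1\{U_\xi(x_1,\dots,x_N;\hat\beta)\ge0\}\,d\Xi(\xi).$$
Here each $U_\xi(\,\cdot\,;\beta)$ has order $\ell$, with jointly measurable summands. The probability measure $\Xi$ may be random but is independent of the data. The inequality may also be strict.

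If $\Xi$ is a point mass, this is a test with a fixed threshold. If $U_\xi$ is a bootstrap or permutation replicate minus the observed statistic, then $\hat\pi$ is the usual p-value, with any number of replicates. The kernel may depend on $p$, $N$, $B$ and $\varepsilon$. The definition covers KSD and maximum mean discrepancy statistics, and sliced statistics whose slices are chosen independently of the data.

**Theorem 3 (Kernel barrier).** *Let Assumption 1 hold, and use the sigmoidal or Matérn-5/2 norm. Fix $\ell\ge1$ and $\delta\in(0,1)$. There is $c>0$, depending also on $\ell$ and $\delta$, with the following property. Suppose that $0<\varepsilon\le c\min(1,B)$ and*
$$2\le N\le c\Big(1+\frac{c\sqrt{B/\varepsilon}}{D}\Big)^{cD}.$$
*Then for every kernel test of order $\ell$ and every $\alpha\ge0$, there is $q\in\mathcal Q(B)$ with $\mathrm{TV}(q,p)\ge\varepsilon$ and*
$$\mathbb P_q(\hat\pi\le\alpha)\le\mathbb P_p(\hat\pi\le\alpha+\delta)+\delta.$$
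*The field $s_p-s_q$ can be taken to be a single neuron.*

Thus a valid p-value gives power at most $\alpha+2\delta$ at level $\alpha$. For fixed $D$ and $B$, kernel tests need $\varepsilon^{-\Omega(D)}$ samples as $\varepsilon\to0$, whereas the exponent in Theorem 1 is always 4.

The proof rests on a statement about arbitrary probability spaces. An *$(\ell,J)$-event* is an intersection of $J$ sets of the form $\{U>0\}$ or $\{U\ge0\}$, each with its own function $U$ of order $\ell$.

**Theorem 4 (Thresholded U-statistics).** *Let $p$ be any probability measure and $w$ a random index. Let $q_w=(1+h_w)p$, where $h_w(x)$ is jointly measurable, $|h_w|\le1$ and $\mathbb E_ph_w=0$. Suppose that*
$$\mathbb E_w\big(\mathbb E_p[fh_w]\big)^2\le\eta\qquad\text{for every measurable }f\text{ with }|f|\le1.\tag{2}$$
*Then every $(\ell,J)$-event $E$ satisfies*
$$\mathbb E_w\big|q_w^{\otimes N}(E)-p^{\otimes N}(E)\big|\le C_{\ell,J}N^2\eta^\gamma,\qquad\gamma=\prod_{i=0}^{\ell-1}\frac1{2^iJ+2}.$$

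### 3.4 Application to Model Learning

Gong et al. (2021a) also use their discrepancy as a training objective. Let $\hat q\in\mathcal Q(B)$ minimize $q'\mapsto\widehat S(q')$ over $\mathcal Q(B)$, up to an additive error $\sqrt{D/N}$.

**Corollary 1 (Optimal learning).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le B\le L^{-1/2}$. If $q\in\mathcal Q(B)$ and $N\ge CDB^2/\varepsilon^4$, then $\mathrm{TV}(\hat q,q)\le\varepsilon/3$ with probability at least $0.9$. In the range of $D$ and $\varepsilon$ of Theorem 2, every estimator with this guarantee needs $cDB^2/\varepsilon^4$ samples.*

## 4 Related Work

**Stein and kernel tests.** Gong et al. (2021b) showed that finitely many random slices already give a valid discrepancy. Theorem 3 shows that such slices do not remove the curse of dimensionality. Ramdas et al. (2015) studied the loss of power of standard kernels in high dimensions. Schrab et al. (2022) gave separation rates for aggregated KSD tests over restricted Sobolev balls, with exponents that depend on $D$.

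**Two-layer networks.** The advantage of adaptive neurons over fixed features goes back to Barron (1993) and Bach (2017). Domingo-Enrich et al. (2021) introduced a Stein discrepancy over a Barron ball and proved learning guarantees. The closest earlier separation is that of Domingo-Enrich and Mroueh (2021). They showed that such discrepancies can be exponentially larger than their counterparts for the associated kernels. That result compares population values for particular kernels, while Theorem 3 bounds power for all kernels.

Paik et al. (2023) and Park and Kim (2026) study two-sample tests that maximize over one neuron. Theorem 1 combines the duality underlying these works with standard empirical process bounds. The main new results here are Theorems 2–4. Related gaps between quadratic and thresholding tests are classical in Gaussian signal detection (Lepski and Spokoiny, 1999).

**Lower bounds for restricted tests.** Hiding a direction by matching Gaussian moments is due to Diakonikolas et al. (2017), and periodic hidden directions appear in Bruna et al. (2021). We replace the Hermite expansion by an iterated Poincaré inequality, a device familiar from higher-order concentration (Adamczak and Wolff, 2015).

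Condition (2) is a statistical query condition. Brennan et al. (2021) relate such conditions to mean and variance bounds for statistics of low samplewise degree. Those bounds do not by themselves control a thresholded statistic. Diakonikolas et al. (2025) do control thresholds, for polynomials under a Gaussian null, and they allow growing degree. Theorem 4 treats arbitrary measurable kernels of fixed order under any null. Its differencing step is in the spirit of Babai et al. (1992).

## 5 Conclusion

For smooth log-Sobolev targets and two-layer network alternatives, the max-sliced Stein test has the optimal sample complexity $\Theta(DB^2/\varepsilon^4)$ in the range of Theorem 2. For sigmoidal and Matérn networks, kernel tests in the sense of Definition 1 need superpolynomially many samples once $B/\varepsilon$ is a power of $D$.

Three questions remain. We do not determine the minimax rate for superpolynomially small $\varepsilon$ or for $B>\sqrt D$. The exponent $\gamma$ in Theorem 4 is probably far from sharp. Finally, we give no efficient way to find optimal slices, and the hardness results of Bruna et al. (2021) suggest that this needs further assumptions.

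## A Definitions and Assumptions

**Assumption 1 (Target).** The density $p$ is positive and $C^2$. For some $L\ge1$, it satisfies $\|\nabla^2\log p\|_{\rm op}\le L$ and the log-Sobolev inequality $\mathrm{Ent}_p(f^2)\le2L\,\mathbb E_p|\nabla f|^2$. Our definitions are translation invariant, so we take $p$ to have mean zero.

**Assumption 2 (Profiles).** The norm $\|\cdot\|_*$ is either sigmoidal or the norm of a kernel $k(t,t')=\int e^{i\omega(t-t')}\lambda(\omega)\,d\omega$. Here $\lambda$ is an even probability density that has a finite fourth moment and is bounded away from zero on compact sets.

In both cases $\sup|f|\le\|f\|_*$ and $\sup|f'|\le C\|f\|_*$. Schwartz functions with compactly supported Fourier transform have finite norm. The Matérn-5/2 norm is equivalent to the Sobolev norm $H^3(\mathbb R)$.

We fix a function $\chi(t)=\mathbb Ee^{i\tau t}$, where $\tau$ has a smooth even density supported in $[-1,1]$.

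Assumption 1 implies the Poincaré inequality with constant $L$. It also implies Herbst's bound $\mathbb E_pe^{f-\mathbb E_pf}\le e^{L\,\mathrm{Lip}(f)^2/2}$ (Bakry et al., 2014, Chapter 5). Integrating the inequality $p(x+v)\ge p(x)e^{v\cdot s_p(x)-L|v|^2/2}$ gives
$$\mathbb E_pe^{v\cdot s_p}\le e^{L|v|^2/2}.\tag{3}$$
Fields in $\mathcal B(B)$ are Lipschitz and bounded by $B$. Each $q\in\mathcal Q(B)$ therefore has a Lipschitz score, which is sub-Gaussian under $q$ by the same argument. This justifies the integrations by parts below.

We use three standard facts. In them, $\nu_N$ is the empirical measure of $N$ samples from $\nu$.

- **(P1)** Let $N\ge D$, and let $\theta$ range over a subset of a ball of radius 2 in $\mathbb R^{2D}$. If $\|Y_\theta\|_{\psi_1}\le M$ and $\|Y_\theta-Y_{\theta'}\|_{\psi_1}\le M|\theta-\theta'|$, then $\mathbb E\sup_\theta|(\nu_N-\nu)Y_\theta|^2\le CM^2D/N$. This is Bernstein's inequality with chaining (Dirksen, 2015, Theorem 3.5).
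- **(P2)** For a class of sets $H$ of VC dimension $O(D)$, fixed points $x_i$, a vector $v\in\mathbb R^N$ and independent random signs $\sigma_i$, we have $\mathbb E\sup_H|\sum_i\sigma_iv_i\mathbf 1_H(x_i)|\le C\sqrt D\,|v|$. This is Dudley's bound with the VC covering estimate (Vershynin, 2018, Chapter 8).
- **(P3)** An $m\times D$ matrix with independent rows of bounded sub-Gaussian norm has operator norm at most $C(\sqrt m+\sqrt D)$. This holds in expectation and with probability at least $1-2e^{-D}$ (Vershynin, 2018, Chapter 4).

Call a density $\nu\propto e^hp$ *admissible* if $h\in C^1$ and $|\nabla h|\le L^{-1/2}$.

**Lemma 1 (Admissible densities).** *Let $\nu$ be admissible and $w$ a unit vector.*

1. *$\nu$ has Poincaré constant at most $4L$.*
2. *$\mathbb E_p(\nu/p)^j\le e^{j^2/2}$ for all $j\ge1$.*
3. *Under $\nu$, the variables $w\cdot x$ and $w\cdot s_p(x)$ have sub-Gaussian norm at most $C$. The density of $w\cdot x$ is at most $C$.*

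*Proof.* Given a bounded Lipschitz $f$, choose $t$ so that $u=(f-t)e^{h/2}$ has mean zero under $p$. With norms in $L^2(p)$,
$$\|u\|\le\sqrt L\,\|\nabla u\|\le\sqrt L\,\|e^{h/2}\nabla f\|+\tfrac12\|u\|.$$
This proves part 1. Part 2 follows from Herbst's bound and Jensen's inequality. The sub-Gaussian bounds hold under $p$ by Herbst's bound and (3). They transfer to $\nu$ by part 2 and Cauchy–Schwarz. Finally, the marginal density is bounded by its total variation, which is at most $\mathbb E_\nu|w\cdot s_\nu|\le C$. ∎

## B Upper Bounds

**Lemma 2 (Duality).** *If $q$ has a Lipschitz score and $b=s_{p'}-s_q\in\mathcal B(B)$, then $F(q,p')\le B\,S(q,p')$.*

*Proof.* For the model $p'$, Stein's identity gives $\mathbb E_qZ_{r,g,f}=\mathbb E_q[(r\cdot b)f(g\cdot x)]$. Hence $\mathbb E_q[b\cdot\tilde b]\le B\,S(q,p')$ for each finite network $\tilde b$ with $\sum_j\|f_j\|_*\le B$. Let $\tilde b\to b$ and use bounded convergence. ∎

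**Lemma 3 (Uniform deviations).** *Let $\nu$ be admissible and $N\ge D$. With suprema over unit directions and profiles of norm at most one,*
$$\mathbb E\sup|(\nu_N-\nu)Z_{r,g,f}|+\mathbb E\sup\big|(\nu_N-\nu)[f(g\cdot x)\tilde f(\tilde g\cdot x)]\big|\le C\sqrt{D/N}.$$

*Proof.* For a kernel norm,
$$\sup_{\|f\|_*\le1}|(\nu_N-\nu)Z_{r,g,f}|^2=\int\Big|(\nu_N-\nu)\big[(r\cdot s_p+i\omega\,r\cdot g)e^{i\omega g\cdot x}\big]\Big|^2\lambda(\omega)\,d\omega.$$
Move the supremum over $(r,g)$ inside the integral. By Lemma 1, (P1) applies with $M=C(1+\omega^2)$, and $\lambda$ has a finite fourth moment. For the product term, use the tensor product kernel and apply (P1) to $e^{i(\omega g+\tilde\omega\tilde g)\cdot x}$.

For the sigmoidal norm, write
$$f(t)=f(-\infty)+\int f'(y)\mathbf 1\{t>y\}\,dy,\qquad f'(t)=\int f''(y)\mathbf 1\{t>y\}\,dy.$$
It suffices to bound the deviations of $\mathbf 1_{H\cap H'}$ and of the vector $s_p\mathbf 1_H$, where $H$ and $H'$ are halfspaces or $\mathbb R^D$. Symmetrization and (P2) handle the first.

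For the second, symmetrize and condition on the samples. Let $R$ be the operator norm of the matrix with rows $s_p(x_i)$. For fixed $r$, the variable
$$\sup_H\Big|\sum_i\sigma_i\,(r\cdot s_p(x_i))\mathbf 1_H(x_i)\Big|$$
has mean at most $C\sqrt D\,R$ by (P2). By the bounded differences inequality, its fluctuations are sub-Gaussian of size $CR$. Maximizing over a $\frac12$-net of at most $5^D$ directions bounds the expected supremum over all $r$ by $C\sqrt D\,R$. Finally, $\mathbb ER\le C\sqrt N$ by (P3). ∎

### B.1 Proof of Theorem 1

Take $C'_\alpha\ge1$, so that $N\ge D$. Under $p$, every $Z_{r,g,f}$ has mean zero. Lemma 3 and Markov's inequality give the level.

Under $q$, put $F=F(q,p)$ and $b=s_p-s_q$. By Lemma 2, some $Z=Z_{r,g,f}$ with $\|f\|_*\le1$ has $\mathbb E_qZ\ge F/(2B)$. Integration by parts gives $\mathbb E_q[(r\cdot s_p)(r\cdot s_q)]\le L$. Therefore
$$\mathbb E_q(r\cdot s_p)^2\le L+\mathbb E_q[(r\cdot s_p)(r\cdot b)]\le L+\tfrac12\mathbb E_q(r\cdot s_p)^2+\tfrac12F.$$
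It follows that $\mathbb E_qZ^2\le C(1+F)$.

For large $C'_\alpha$, the threshold is at most $F/(4B)$. The statistic $\widehat S(p)$ is at least the sample mean of $Z$. By Chebyshev's inequality, the test accepts with probability at most
$$\frac{CB^2(1+F)}{NF^2}\le\frac{2CB^2}{N\varepsilon^4}\le\alpha.\qquad∎$$

### B.2 Proof of Corollary 1

Every member of $\mathcal Q(B)$ is admissible and has a score $s_p-b'$ with $b'\in\mathcal B(B)$. By the two bounds in Lemma 3, the quantity
$$\Gamma=\sup_{q'\in\mathcal Q(B)}|\widehat S(q')-S(q,q')|$$
has mean at most $C\sqrt{D/N}$. Since $S(q,q)=0$, we get $S(q,\hat q)\le2\Gamma+\sqrt{D/N}$. As $s_{\hat q}-s_q\in\mathcal B(2B)$, Lemma 2 gives $\mathbb EF(q,\hat q)\le CB\sqrt{D/N}$.

The Poincaré inequality for $\hat q$, applied to $\sqrt{q/\hat q}$, gives
$$\mathrm{TV}(q,\hat q)^2\le1-\Big(\int\sqrt{q\hat q}\Big)^2\le L\,F(q,\hat q).$$
Markov's inequality proves the upper bound. For the lower bound, apply Theorem 2 to the test that rejects when the estimate is farther than $\varepsilon/2$ from $p$. ∎

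## C The Minimax Lower Bound

Fix an even integer $n\ge2$, to be chosen in terms of $A$. Constants in this appendix may depend on $n$.

**Lemma 4 (One hidden neuron).** *There is $a_0>0$ with the following property. For every admissible $\nu$, unit vector $w$ and $0<a\le a_0$, there is a Schwartz function $\varphi_w$ with $\|\varphi_w'\|_*\le C$ such that*
$$\psi_w=\frac1a\Big(\frac{e^{a\varphi_w}}{\mathbb E_\nu e^{a\varphi_w(w\cdot x)}}-1\Big)$$
*satisfies*
$$\mathbb E_\nu\psi_w^{(i)}(w\cdot x)=0\quad(0\le i<n),\qquad\sup|\psi_w|+\sup|\psi_w^{(n)}|\le C,\qquad\mathbb E_\nu|\psi_w(w\cdot x)|\ge c.$$

*Proof.* For $1\le i,j\le n$, put $e_j(t)=t^j\chi(t/T)/j!$ and $M_{ij}=\mathbb E_\nu e_j^{(i)}(w\cdot x)$. As $T\to\infty$, the matrix $M$ tends to a triangular matrix with unit diagonal and bounded entries. The convergence is uniform in $(\nu,w)$ by Lemma 1. Fix $T$ so that $\|M\|+\|M^{-1}\|\le C$ for all $(\nu,w)$.

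For $z\in\mathbb R^n$, let $\phi_z=\sum_jz_je_j$. Then
$$a^{-1}\mathbb E_\nu(e^{a\phi_z})^{(i)}(w\cdot x)=(Mz)_i+aR_i(z),\qquad1\le i\le n.$$
The remainder $R$ and its derivative are bounded on bounded sets, uniformly in $\nu$, $w$ and $a\le1$. For small $a_0$, the map
$$z\mapsto M^{-1}\big((0,\dots,0,1)^\top-aR(z)\big)$$
is therefore a contraction of a fixed ball. Its fixed point satisfies $c\le|z|\le C$ and depends measurably on the parameters. Take $\varphi_w=\phi_z$.

The vanishing conditions hold for $1\le i<n$ by the fixed point equation, and for $i=0$ by normalization. The upper bounds hold because $\phi_z$ lies in a bounded subset of a fixed finite-dimensional space of band-limited Schwartz functions.

For the last claim, note that $|\psi_w|\ge c|\phi_z-t_0|$ for some constant $|t_0|\le C$. The function $\phi_z$ is analytic and nonconstant, so $\int|\phi_z-t_0|\,d\mu>0$ for every law $\mu$ with a density. The laws whose density and second moment are at most $C$ form a weakly compact set. The integral is continuous in $(z,t_0,\mu)$, so it has a positive minimum. ∎

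Write $u_w(x)=\psi_w(w\cdot x)$ and $\nu_w=(1+au_w)\nu$. Thus $\nu_w\propto e^{a\varphi_w(w\cdot x)}\nu$.

**Lemma 5 (One neuron is undetectable).** *Let $w$ be uniform on the sphere. For every $f\in L^2(\nu)$,*
$$\mathbb E_w\big(\mathbb E_\nu[fu_w]\big)^2\le CD^{-n/2}\,\mathbb E_\nu f^2.\tag{4}$$
*If $Na^2\le c_0D$ for a small constant $c_0$, then also*
$$\mathrm{TV}\big(\mathbb E_w\nu_w^{\otimes N},\nu^{\otimes N}\big)\le CD^{1/2-n/4}.\tag{5}$$

*Proof.* Let $K(w,w')=\mathbb E_\nu[u_wu_{w'}]$ and $\rho=w\cdot w'$. Every finite linear combination $u$ of the functions $u_w$ has $\mathbb E_\nu\nabla^iu=0$ for $0\le i<n$. Applying the Poincaré inequality $n$ times gives $\mathbb E_\nu u^2\le(4L)^n\mathbb E_\nu|\nabla^nu|^2$. In the order of positive semidefinite kernels, this says that
$$0\preceq K\preceq K',\qquad K'(w,w')=(4L)^n\rho^n\,\mathbb E_\nu\big[\psi_w^{(n)}(w\cdot x)\,\psi_{w'}^{(n)}(w'\cdot x)\big].$$
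By the Schur product theorem, pointwise powers preserve this order. For independent uniform $w,w'$ and all $j\ge1$, we obtain
$$0\le\mathbb EK^j\le\mathbb E(K')^j\le C^j\,\mathbb E\rho^{nj}.\tag{6}$$
We also have $\mathbb E\rho^{2j}\le(2j-1)!!\,D^{-j}$, and hence $\mathbb Ee^{D\rho^2/4}\le\sqrt2$.

The operator $\mathbb E_w[u_w\otimes u_w]$ on $L^2(\nu)$ has Hilbert–Schmidt norm $(\mathbb EK^2)^{1/2}\le CD^{-n/2}$. This proves (4).

By (6), the $\chi^2$ divergence of the mixture in (5) from $\nu^{\otimes N}$ satisfies
$$\mathbb E(1+a^2K)^N-1\le\mathbb Ee^{CNa^2\rho^n}-1\le\frac D8\,\mathbb E\big[\rho^ne^{D\rho^2/8}\big]\le CD^{1-n/2}.$$
The second step uses $CNa^2\le D/8$ and $\rho^n\le\rho^2$. The last is Cauchy–Schwarz. Taking square roots gives (5). ∎

### C.1 Proof of Theorem 2

**Parameters.** For constants $C_1\ge1\ge c_1$ chosen below, set
$$m=\Big\lfloor\Big(\frac{c_1B}{C_1\varepsilon}\Big)^2\Big\rfloor,\qquad a=\frac{C_1\varepsilon}{\sqrt m}.$$
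Then $m\le D^{2A+1}$ and $a\ge D^{-2A-1}$. Choose $n$, depending only on $A$, so that
$$m\big(D^{1/2-n/4}+D^{-n/2}a^{-6}\big)\le D^{-2}\qquad(D\ge2).\tag{7}$$
The constant $c$ of the theorem is chosen last. When it is small enough, we have $m\ge1$, $a^2m\le1$ and $Na^2\le c_0D$, and $a$ is as small as we need.

**Construction.** Draw independent uniform directions $w_1,\dots,w_m$ and put $p_0=p$. If $p_{j-1}$ is admissible, apply Lemma 4 to $(p_{j-1},w_j)$ to obtain $\varphi_j$ and $u_j$. Then set $p_j=(1+au_j)p_{j-1}$. Otherwise set $\varphi_j=0$ and $p_j=p_{j-1}$. We have
$$s_{p_j}-s_p=a\sum_{i\le j}w_i\,\varphi_i'(w_i\cdot x).$$
The norms of the profiles sum to at most $Cam\le Cc_1B$. Hence $p_m\in\mathcal Q(B)$ for small $c_1$.

By (P3), the matrix with rows $w_i$ has norm at most $C(1+\sqrt{m/D})$, except with probability $2e^{-D}$. On this event, for every $j$,
$$|s_{p_j}-s_p|\le Ca\sqrt m\,\big(1+\sqrt{m/D}\big)\le C\big(C_1\varepsilon+c_1B/\sqrt D\big).$$
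For small $c_1$ and $c$, this is at most $L^{-1/2}$. All the $p_j$ are then admissible.

**Indistinguishability.** Apply (5) conditionally on $w_1,\dots,w_{j-1}$ and sum over $j$. Convexity of total variation and (7) give
$$\mathrm{TV}\big(\mathbb E\,p_m^{\otimes N},p^{\otimes N}\big)\le CmD^{1/2-n/4}\le CD^{-2}.\tag{8}$$

**Separation.** Let $Y_j=p_j/p-1$. At an admissible step,
$$Y_j=Y_{j-1}+a(1+Y_{j-1})u_j.$$
By Lemma 1, both $Y_{j-1}$ and $Y_{j-1}^3$ are bounded in $L^2(p_{j-1})$. Apply (4), Chebyshev's inequality and (7). Except with probability $CD^{-2}$, every step is admissible and
$$\big|\mathbb E_{p_{j-1}}[Y_{j-1}u_j]\big|\le a^3,\qquad\big|\mathbb E_{p_{j-1}}[Y_{j-1}^3u_j]\big|\le a^3\qquad(1\le j\le m).$$
We work on this event. By Lemmas 1 and 4,
$$c\le\big(\mathbb E_{p_{j-1}}|u_j|\big)^2\le\mathbb E_p\big[(1+Y_{j-1})^2u_j^2\big]\le C.$$
The cross term in $\mathbb E_pY_j^2$ has size at most $2a^4$. For small $a$, each step therefore increases $\mathbb E_pY_j^2$ by an amount between $ca^2$ and $Ca^2$.

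Next, the inequality $(y+z)^4\le y^4+4y^3z+8y^2z^2+3z^4$ gives
$$\mathbb E_pY_j^4\le(1+Ca^2)\,\mathbb E_pY_{j-1}^4+Ca^2\,\mathbb E_pY_{j-1}^2+Ca^4.$$
Since $a^2m\le1$, it follows that $\mathbb E_pY_m^4\le Ca^4m^2$. By Hölder's inequality,
$$2\,\mathrm{TV}(p_m,p)=\mathbb E_p|Y_m|\ge\frac{(\mathbb E_pY_m^2)^{3/2}}{(\mathbb E_pY_m^4)^{1/2}}\ge c_2\,a\sqrt m=c_2C_1\varepsilon.$$
The constant $c_2$ does not depend on $C_1$ or $c_1$. Take $C_1=\max(1,2/c_2)$.

Thus $p_m$ is a valid alternative except with probability $CD^{-2}$. By (8), the rejection probability of any test, averaged over the valid $p_m$, is at most $\mathbb P_p(\text{reject})+CD^{-2}$. Taking $D_0$ large completes the proof. ∎

## D The Kernel Barrier

### D.1 Proof of Theorem 4

We may assume $\eta\le1$. For $I\subseteq\{1,\dots,N\}$, let $P_{w,I}$ be the product law with factors $q_w$ on $I$ and $p$ elsewhere. Put $P_0=p^{\otimes N}$ and
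$$\Delta_{\ell,J}=\sup_{I,E}\ \mathbb E_w\,|P_{w,I}(E)-P_0(E)|,$$
where $E$ ranges over $(\ell,J)$-events. Functions of order zero are constant, so $\Delta_{0,J}=0$. We prove that
$$\Delta_{\ell,J}\le4JN\,(\Delta_{\ell-1,2J}+\eta)^{1/(J+2)}.\tag{9}$$
The theorem follows by induction on $\ell$, because $1+2/(J+2)\le2$.

**Step 1: change one sample.** Let $E$ be defined by $U_1,\dots,U_J$. Pass from $P_{w,I}$ to $P_0$ one coordinate at a time. In a given step, write $x$ for the coordinate that changes and $z$ for the others. Then $z$ is distributed according to some $P_{w,I'}$. The probability of $E$ changes by at most $\mathbb E_zG$, where
$$G=G(w,z)=\Big|\int\mathbf 1_E(x,z)\,h_w(x)\,dp(x)\Big|\le1.$$
There are at most $N$ steps, so it suffices to bound $\mathbb E_w\mathbb E_zG$.

**Step 2: replace thresholds by comparisons.** Fix $w$ and $z$. The section of $E$ at $z$ is $\bigcap_{j\le J}A_j$, where $A_j$ is an upper level set of $T_j=U_j(\cdot,z)$. Independently draw $y_j\sim p$ and a relation $\succ_j$ uniform in $\{>,\ge\}$. Define
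$$A_j'=\{x:T_j(x)\succ_jT_j(y_j)\}.$$
We claim that for $0<\theta\le\frac12$,
$$\mathbb P\big(p(A_j\triangle A'_j)\le\theta\big)\ge\theta/2.\tag{10}$$

Suppose first that $p(A_j)\ge\frac12$. Consider the points $y\in A_j$ with $p\{x\in A_j:T_j(x)<T_j(y)\}\le\theta$. By the definition of a quantile, they have measure at least $\theta$. For such $y$, the set $\{T_j\ge T_j(y)\}$ lies in $A_j$ and misses at most $\theta$ of it. If instead $p(A_j)<\frac12$, apply the same argument to the complement of $A_j$ and to $-T_j$. The resulting set is $\{T_j>T_j(y)\}$. This proves (10).

Let $A'(z)=\bigcap_jA_j'$ and take $\theta=G/(2J)$. With probability at least $(G/4J)^J$, the set $A'(z)$ differs from the section of $E$ by measure at most $G/2$. Since $|h_w|\le1$,
$$\mathbb E_{y,\succ}\Big(\int_{A'(z)}h_w\,dp\Big)^2\ge\Big(\frac G{4J}\Big)^J\frac{G^2}4\ge\Big(\frac G{4J}\Big)^{J+2}.\tag{11}$$

**Step 3: lower the order.** Fix the points $y_j$ and the relations $\succ_j$. Expanding the square gives
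$$\mathbb E_w\mathbb E_z\Big(\int_{A'(z)}h_w\,dp\Big)^2=\iint\mathbb E_w\Big[h_w(x)h_w(x')\,P_{w,I'}\{z:x,x'\in A'(z)\}\Big]\,dp(x)\,dp(x').$$
In $U_j(x,z)-U_j(y_j,z)$, all summands that omit the changing coordinate cancel. Each remaining summand involves at most $\ell-1$ coordinates of $z$. For fixed $x$ and $x'$, the set in braces is therefore an $(\ell-1,2J)$-event, and it does not depend on $w$.

Replacing $P_{w,I'}$ by $P_0$ thus changes the right side by at most $\Delta_{\ell-1,2J}$. After this replacement, $z$ is independent of $w$, and (2) bounds the expression by $\eta$. Together with (11) and Jensen's inequality, this gives
$$\mathbb E_w\mathbb E_zG\le4J\,(\Delta_{\ell-1,2J}+\eta)^{1/(J+2)}.$$
This proves (9). ∎

### D.2 Proof of Theorem 3

**Lemma 6 (Anticoncentration).** *For all $y\in\mathbb R^D$ and $t\ge0$, we have $\mathbb E_pe^{-t|x-y|^2/2}\le(1+t/L)^{-D/2}$.*

*Proof.* Let $p_t\propto p\,e^{-t|x-y|^2/2}$. Integration by parts gives
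$$\mathbb E_{p_t}[(y-x)\cdot s_{p_t}]=D,\qquad\mathbb E_{p_t}|s_{p_t}|^2\le D(L+t).$$
By Cauchy–Schwarz, $\mathbb E_{p_t}|x-y|^2\ge D/(L+t)$. The logarithmic derivative in $t$ of the expectation in the lemma is therefore at most $-D/(2(L+t))$. Integrate from $0$ to $t$. ∎

**The alternatives.** Draw $w\sim\mathcal N(0,I/D)$ conditioned on $\frac12\le|w|\le2$. The conditioning event has probability bounded below by an absolute constant. Put
$$T=\sqrt{8L},\qquad\omega=c_3(B/\varepsilon)^{1/4},\qquad\Phi(t)=\chi(t/T)\,e^{i\omega t},$$
where $c_3$ is a small constant. Taking $c$ small in the theorem makes $\omega$ as large as we need.

By Chebyshev's inequality, $|w\cdot x|\le T$ with probability at least $\frac12$. On $[-1,1]$ we have $\chi\ge\cos1>\frac12$. Hence $\mathbb E_p|\Phi(w\cdot x)|^2\ge\frac18$. Integration by parts in direction $w$ gives $|\mathbb E_p\Phi(w\cdot x)|\le C/\omega$.

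For large $\omega$, the real or the imaginary part of $\Phi(w\cdot x)$ therefore has variance at least $\frac1{20}$. Call that part $\psi(w\cdot x)$, and define
$$h_w=80\varepsilon\,\big(\psi(w\cdot x)-\mathbb E_p\psi(w\cdot x)\big),\qquad q_w=(1+h_w)p.$$
The centred function is bounded by 2, so its mean absolute value is at least $\frac1{40}$. Thus $\mathrm{TV}(q_w,p)\ge\varepsilon$. For small $\varepsilon$, we also have $|h_w|\le\frac12$.

The field $s_p-s_{q_w}=-\nabla\log(1+h_w)$ is one neuron in direction $w/|w|$. For $0\le j\le3$, the $j$-th derivative of its profile is at most $C\varepsilon\omega^{j+1}/(1+t^2)$ in absolute value. Its sigmoidal and $H^3$ norms are therefore at most $C\varepsilon\omega^4=Cc_3^4B$. For small $c_3$, this gives $q_w\in\mathcal Q(B)$.

**Verification of (2).** Let $|f|\le1$ and $\bar f=f-\mathbb E_pf$. For unconditioned Gaussian $w$ and any $\omega'\ge\omega/2$, Lemma 6 gives
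$$\mathbb E_w\big|\mathbb E_p[\bar fe^{i\omega'w\cdot x}]\big|^2=\mathbb E_{p\otimes p}\Big[\bar f(x)\bar f(x')e^{-\omega'^2|x-x'|^2/(2D)}\Big]\le4\Big(1+\frac{\omega^2}{4LD}\Big)^{-D/2}.$$
The function $\Phi$ is an average of exponentials with frequencies in $[\omega-1,\omega+1]$. Conditioning on $|w|$ costs a constant factor. By Jensen's inequality, (2) holds with
$$\eta=C\Big(1+\frac{c_3^2\sqrt{B/\varepsilon}}{4LD}\Big)^{-D/2}.\tag{12}$$

**Calibration and bandwidth.** Draw $J=\lceil3/\delta^3\rceil$ independent indices from $\Xi$, and let $\tilde\pi$ be the average of their indicators. By Chebyshev's inequality, under any law of the data,
$$\mathbb P\big(|\tilde\pi-\hat\pi|>\delta/2\big)\le\delta/3.\tag{13}$$

Condition on these indices. The pairwise distances are almost surely distinct, so exactly one pair $(i,j)$ attains $\hat\beta$. The event that a given pair does so prescribes the value of
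$$\sum_{i'<j'}\mathbf 1\{|x_{i'}-x_{j'}|<|x_i-x_j|\}.$$
It is therefore a $(4,2)$-event. On it, each statistic equals $U_\xi(\,\cdot\,;|x_i-x_j|)$, which has order $\ell+2$.

Up to a null set, $\{\tilde\pi\le\alpha+\delta/2\}$ is thus a disjoint union of at most $2^JN^2$ events of type $(\max(4,\ell+2),J+2)$. Theorem 4 and two applications of (13) give
$$\mathbb E_w\mathbb P_{q_w}(\hat\pi\le\alpha)\le\mathbb P_p(\hat\pi\le\alpha+\delta)+\frac{2\delta}3+CN^4\eta^\gamma,$$
where $C$ and $\gamma>0$ depend only on $\ell$ and $\delta$. By (12) and the assumed bound on $N$, the last term is at most $\delta/3$ when $c$ is small. Some $w$ therefore satisfies the conclusion. ∎
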